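# The Cost of a Small Active-Set Tolerance in Two SQP Feasible Descent Algorithms: Sharp Exponents 1, 1/2 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, two feasible SQP algorithms whose quadratic program (QP) contains only the ε-active constraints are studied. For a fixed problem and stopping accuracy, we determine how the number of iterations from the worst starting point in a compact level set can grow as ε → 0. Locally Lipschitz gradients, linearly independent active gradients and bounded, uniformly positive definite QP matrices are assumed, but strict complementarity is not. The algorithm of Jian and Tang needs \(O(\varepsilon^{-1})\) iterations, and this order is attained on a linear program. For a variant with exact restoration and an exact step to the boundary, the order falls to \(\varepsilon^{-1/2}\) when the QP matrix is a Lipschitz function of the iterate. It falls to \(\varepsilon^{-1/3}\) when, in addition, the constraints are linear and both the objective gradient and the matrix have Lipschitz derivatives. Both exponents are sharp. In particular, further smoothness does not lower the exponent 1/3, which is attained by a strongly convex cubic on a box.

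**Keywords**—Constrained optimization, SQP, Feasible descent algorithm, ε-active set, Iteration complexity.

## 1. INTRODUCTION

Feasible sequential quadratic programming (SQP) methods combine fast local convergence with feasible iterates and decreasing objective values, see [1,2]. To keep the subproblem small, many feasible methods use only the constraints lying within a tolerance ε of being active. This device goes back to Zoutendijk [3], see also Polak [4]. In [5], Wolfe showed that a gradient method which sees only the exactly active constraints may zigzag to a nonstationary point.

In [1], Jian and Tang gave an ε-active SQP algorithm which converges superlinearly without strict complementarity. Its tolerance can only decrease during a run. They reported that, on one test problem, lowering the initial tolerance from 10 to 2 raised the iteration count from 26 to 63, while their other problems were hardly affected. This suggests a question: *how many iterations can a small tolerance cost?*

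The classical convergence proofs contain one answer. A step stopped by an ignored constraint has length at least of order ε, which gives \(O(\varepsilon^{-1})\) iterations. In [6], Zhou and Tits proved convergence with small working sets by retaining the constraints with positive multipliers and adding a blocking constraint. More recently, Li and Milz [7] bounded the iterations of a feasible-direction-type method in terms of the final accuracy, and Larson, Menickelly, and Zebiane [8] studied active-set identification for a feasible direction method. However, we know of no work that determines the order of growth in the tolerance.

In this paper, we determine this order for the algorithm of [1], called Algorithm A, and for a variant, Algorithm B. The variant omits the inward shifts of [1] and repeats its correction formula to convergence, which is a restoration in the manner of Rosen [9]. Under Assumptions A1 and A2 below, the worst-case orders are as follows. The last three rows concern Algorithm B with \(H_k=H(x^k)\).

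| Setting | Order | Attained by |
|---|---|---|
| Algorithm A | \(\varepsilon^{-1}\) | a linear program |
| Algorithm B, arbitrary matrices | \(\varepsilon^{-1}\) | a linear program |
| \(H\) Lipschitz | \(\varepsilon^{-1/2}\) | convex quadratic objective and constraints |
| linear constraints, \(\nabla f_0,H\in C^{1,\nu}\), \(0<\nu\le1\) | \(\varepsilon^{-1/(2+\nu)}\) | a \(C^{2,\nu}\) function on a box |
| linear constraints, \(f_0,H\in C^\infty\) | \(\varepsilon^{-1/3}\) | a strongly convex cubic on a box |

The order \(\varepsilon^{-1/3}\) is also attained with exact Hessians, by a polynomial of degree seven. In every example the problem is fixed and only the starting point depends on ε.

The upper bounds start from an idea used in [6]: retaining the constraints with positive multipliers prevents the optimal value of a fixed QP from falling. We prove a stable form of this fact with a linear error bound, and combine it with a count of the sign changes of multipliers and slacks.

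## 2. ALGORITHMS AND THEIR PROPERTIES

We consider the problem
\[
\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i\in I=\{1,\dots,m\},\tag{2.1}
\]
with feasible set \(X\subseteq\mathbb R^n\). Starting points are taken from a given nonempty level set \(X_0=\{x\in X:f_0(x)\le\bar f\}\).

**ASSUMPTION A1.** The functions \(f_0,\dots,f_m\) have locally Lipschitz gradients on \(\mathbb R^n\), the active constraint gradients are linearly independent at every point of \(X\), and \(X_0\) is compact.

Write \(g_i=\nabla f_i\). For \(J\subseteq I\), let \(f_J\) be the vector with entries \(f_i\) and \(g_J\) the matrix with columns \(g_i\), \(i\in J\). Put
\[
I(x,\varepsilon)=\{i\in I:f_i(x)\ge-\varepsilon\},\qquad
\tilde f_J(x,h)=f_J(x+h)-f_J(x)-g_J(x)^Th .
\]
The identity matrix is \(E\), and \(e=(1,\dots,1)^T\). The positive constants \(C,c\), and those implied by \(O(\cdot)\), may change from line to line. They never depend on ε, the stopping accuracy η, the starting point or the iteration number.

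**PROPOSITION 2.1.** *Under Assumption A1, there are \(\bar\varepsilon,\gamma,\bar r\in(0,1]\) such that the following hold for every \(x\in X_0\).*

*(i) If \(J\subseteq I(x,2\bar\varepsilon)\) and \(N=g_J(x)\), then \(\|Nv\|\ge\gamma\|v\|\) for all \(v\), and \(\det(N^TN)\ge\bar\varepsilon\).*

*(ii) For such \(J\) and \(\|h\|\le\bar r\), the iteration*
\[
p\mapsto-N(N^TN)^{-1}\tilde f_J(x,h+p),\tag{2.2}
\]
*started at zero, converges to a vector \(p(h)\) which is continuous in \(h\) and satisfies*
\[
\|p(h)\|\le\min\{\|h\|,C\|h\|^2\},\qquad f_J(x+h+p(h))=f_J(x)+N^Th.\tag{2.3}
\]

**PROOF.** (i) If no \(\bar\varepsilon,\gamma\) gave the first inequality, compactness would yield a point of \(X_0\) with dependent active gradients. For the second, reduce \(\bar\varepsilon\) below \(\gamma^{2m}\).

(ii) For \(\|h\|,\|p\|\le\bar r\), the map (2.2) has norm at most \(C\|h+p\|^2\) and Lipschitz constant at most \(C\bar r\). For small \(\bar r\), it is a uniform contraction of the ball \(\|p\|\le\bar r\), and it maps the ball \(\|p\|\le\|h\|\) into itself. This gives convergence, continuity and the bound. Multiplying the fixed-point equation by \(N^T\) gives the identity. ∎

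The pivoting operation of [1] halves ε until the Gram determinant of the ε-active gradients is at least ε. From now on \(0<\varepsilon\le\bar\varepsilon\), so by (i) that operation never changes ε.

At \(x^k\), put \(I_k=I(x^k,\varepsilon)\) and \(N_k=g_{I_k}(x^k)\). For a symmetric positive definite \(H_k\), let \(d^k\) solve
\[
\min\ g_0(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_i(x^k)+g_i(x^k)^Td\le0,\quad i\in I_k.\tag{2.4}
\]
Let \(\lambda^k\) be its multiplier and \(J_k=\{i\in I_k:\lambda_i^k>0\}\). The KKT conditions give
\[
g_0(x^k)^Td^k=-(d^k)^TH_kd^k+(\lambda^k)^Tf_{I_k}(x^k)\le-(d^k)^TH_kd^k.\tag{2.5}
\]

Fix \(\alpha\in(0,\frac12)\), \(\beta\in(0,1)\), \(\kappa\in(2,3)\), \(r\in(0,\bar r]\), and let \(\eta\in(0,1]\). All corrections below are zero when \(I_k\) is empty.

**ALGORITHM A** ([1]).

STEP 1. Solve (2.4). Stop if \(\|d^k\|\le\eta\).

STEP 2. With \(\pi^k=-(N_k^TN_k)^{-1}N_k^Tg_0(x^k)\), compute
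\[
\delta_k=\frac{\|d^k\|\,(d^k)^TH_kd^k}{2|e^T\pi^k|\,\|d^k\|+1},\qquad
\bar d^k=d^k-\delta_kN_k(N_k^TN_k)^{-1}e,
\]
\[
\tilde d^k=-N_k(N_k^TN_k)^{-1}\big(\|d^k\|^\kappa e+\tilde f_{I_k}(x^k,\bar d^k)\big).
\]

STEP 3. Among the points \(x^k+\tau\bar d^k+\tau^2\tilde d^k\), \(\tau=1,\beta,\beta^2,\dots\), let \(x^{k+1}\) be the first feasible one with objective value at most \(f_0(x^k)+\alpha\tau g_0(x^k)^T\bar d^k\). Increase \(k\) and return to Step 1.

**ALGORITHM B.**

STEP 1. Solve (2.4). Stop if \(\|d^k\|\le\eta\).

STEP 2. Using Proposition 2.1(ii) with \(x=x^k\) and \(J=I_k\), define the arc
\[
x^k(\tau)=x^k+\tau d^k+p(\tau d^k),\qquad0\le\tau\le\hat\tau_k=\min\{1,r/\|d^k\|\}.
\]
Let \(\bar\tau_k\) be the first τ at which some \(f_i\), \(i\in I\setminus I_k\), vanishes on the arc. If there is none, let \(\bar\tau_k=\hat\tau_k\).

STEP 3. Let \(\tau_k\) be the first of \(\bar\tau_k,\beta\bar\tau_k,\beta^2\bar\tau_k,\dots\) satisfying
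\[
f_0(x^k(\tau))\le f_0(x^k)+\alpha\tau g_0(x^k)^Td^k.\tag{2.6}
\]
Set \(x^{k+1}=x^k(\tau_k)\), increase \(k\) and return to Step 1.

**REMARK.** For linear constraints \(p=0\), and Step 2 is the usual ratio test. For nonlinear constraints it requires inner iterations, which we take to be exact and do not count.

Let \(K_A(\varepsilon,\eta)\) and \(K_B(\varepsilon,\eta)\) be the suprema, over \(x^0\in X_0\), of the numbers of steps taken by the two algorithms.

## 3. GLOBAL COMPLEXITY

In this section we record the classical bound, together with a counting lemma used later.

**ASSUMPTION A2.** There are constants \(a,b>0\) with \(aE\preceq H_k\preceq bE\) for all \(k\).

By (2.5), \(a\|d^k\|\le\|g_0(x^k)\|\). Hence \(\|d^k\|\le C\) whenever \(x^k\in X_0\).

**PROPOSITION 3.1.** *Under Assumptions A1 and A2, there is a constant \(\tau_*\in(0,\frac12]\) such that Algorithm B has the following properties.*

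*(i) \(x^{k+1}\in X_0\) and \(f_0(x^{k+1})\le f_0(x^k)-\alpha a\tau_k\|d^k\|^2\).*

*(ii) \(J_k\subseteq I_{k+1}\).*

*(iii) If \(\bar\tau_k\le\tau_*\), then \(\tau_k=\bar\tau_k\). If \(\tau_k<\beta\tau_*\), then \(f_i(x^{k+1})=0\) for some \(i\in I\setminus I_k\).*

**PROOF.** By (2.3),
\[
f_0(x^k(\tau))\le f_0(x^k)+\tau g_0(x^k)^Td^k+C\tau^2\|d^k\|^2.
\]
So, by (2.5), inequality (2.6) holds for all τ up to a constant \(\tau_*\le\frac12\), which we take smaller than every \(\hat\tau_k\). If \(\tau_k<\beta\tau_*\), no trial step was rejected, and \(\tau_k=\bar\tau_k<\hat\tau_k\). This proves (iii).

For \(i\in I_k\), (2.3) gives
\[
f_i(x^k(\tau))=(1-\tau)f_i(x^k)+\tau\big(f_i(x^k)+g_i(x^k)^Td^k\big)\le0 .
\]
The other constraints hold for \(\tau\le\bar\tau_k\), so (i) follows from (2.5) and (2.6). For \(i\in J_k\) the last bracket vanishes, and so \(f_i(x^{k+1})\ge-\varepsilon\). This proves (ii). ∎

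Call an iteration of Algorithm B *short* if \(\tau_k<\beta\tau_*\). Put \(M=2^m(2m2^m+1)\). A *block* is a set of \(M\) consecutive short iterations. For a block, let
\[
T=\sum\tau_j,\qquad\ell=\sum\tau_j\|d^j\|,
\]
so that \(\ell\le CT\) and \(T\le M\).

**LEMMA 3.1.** *Let Assumptions A1 and A2 hold and let \(s\ge1\). If every block satisfies*
\[
\varepsilon\le CT^{s-1}\ell,\tag{3.1}
\]
*then \(K_B(\varepsilon,\eta)\le C\eta^{-2}\big(1+(\eta/\varepsilon)^{1/s}\big)\).*

**PROOF.** Divide the steps into consecutive groups of \(M\). A complete group lowers \(f_0\) by at least \(\alpha aD\), where \(D=\sum\tau_j\|d^j\|^2\) and every \(\|d^j\|>\eta\).

If the group is not a block, then \(D\ge\beta\tau_*\eta^2\). If it is a block, then \(T\le D/\eta^2\) and \(\ell\le D/\eta\), so (3.1) gives \(D\ge c\eta^2(\varepsilon/\eta)^{1/s}\). Since \(f_0\) is bounded on \(X_0\), the bound follows. ∎

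**THEOREM 3.1.** *Under Assumptions A1 and A2, \(K_B(\varepsilon,\eta)\le C\eta^{-2}(1+\eta/\varepsilon)\). For each η there is also a constant \(C_\eta\) with \(K_A(\varepsilon,\eta)\le C_\eta/\varepsilon\).*

**PROOF.** In a short iteration some \(f_i\) rises from below \(-\varepsilon\) to zero. Hence (3.1) holds with \(s=1\).

In Algorithm A, the vectors \(\pi^k,\bar d^k,\tilde d^k\) are bounded and \(\delta_k\ge c\eta^3\). Also \(g_0(x^k)^T\bar d^k=g_0(x^k)^Td^k+\delta_ke^T\pi^k\le-\frac12a\eta^2\). At a trial point,
\[
f_i\le-\tau\delta_k+C\tau^2\quad(i\in I_k),\qquad f_i\le-\varepsilon+C\tau\quad(i\in I\setminus I_k).
\]
Thus every \(\tau\le c\min\{\eta^3,\varepsilon\}\) is acceptable, and each step lowers \(f_0\) by at least \(c\eta^2\min\{\eta^3,\varepsilon\}\). ∎

**REMARK.** Algorithm B still avoids the Maratos effect. Omit the stopping test, and suppose that the data are \(C^2\), \(d^k\to0\), and \((\nabla^2_{xx}L(x^k,\lambda^k)-H_k)d^k=o(\|d^k\|)\), where \(L\) is the Lagrangian. Then \(\bar\tau_k=1\) for large \(k\). Since \(f_{J_k}(x^k(1))=0\), expanding \(L(\cdot,\lambda^k)\) and using (2.5) gives
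\[
f_0(x^k(1))-f_0(x^k)\le\tfrac12g_0(x^k)^Td^k+o(\|d^k\|^2).
\]
So \(\tau_k=1\) for large \(k\).

## 4. SQUARE-ROOT COMPLEXITY

We now show that the classical bound is never sharp in ε for Algorithm B when the matrix varies regularly with the iterate.

**ASSUMPTION A3.** \(H_k=H(x^k)\), where \(H\) is symmetric and locally Lipschitz on \(X\), and \(aE\preceq H(x)\preceq bE\) there.

Fix a block, and renumber its iterates as \(x^0,\dots,x^M\). If ℓ exceeds a positive constant, so does \(T\), and (3.1) is trivial for any fixed \(s\). We may therefore assume that ℓ is below any constant we choose.

By (2.3), the iterates lie in \(\Omega=\{x\in X:\|x-x^0\|\le2\ell\}\). For small ℓ, the set \(U=I(x^0,2\bar\varepsilon)\) contains \(I_0,\dots,I_M\), and \(\|g_U(x)v\|\ge\frac12\gamma\|v\|\) on Ω.

For \(J\subseteq U\) and \(x\in\Omega\), define \(d^J(x)\) and \(\lambda^J(x)\) by the linear system
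\[
H(x)d^J+g_0(x)+\sum_{i\in J}\lambda^J_ig_i(x)=0,\qquad f_J(x)+g_J(x)^Td^J=0,\tag{4.1}
\]
with \(\lambda_i^J=0\) for \(i\in U\setminus J\). Define the slacks
\[
\sigma_i^J(x)=-f_i(x)-g_i(x)^Td^J(x),\qquad i\in U.
\]
The matrix of (4.1) has a uniformly bounded inverse. So all these functions are bounded and Lipschitz on Ω, with uniform constants. The KKT conditions of (2.4) give
\[
d^j=d^{J_j}(x^j),\qquad\lambda^{J_j}(x^j)\ge0,\qquad\sigma_i^{J_j}(x^j)\ge0\quad(i\in I_j).\tag{4.2}
\]

**LEMMA 4.1.** *Let \(x\in\Omega\) and \(\omega\ge0\), and let \(S_0,\dots,S_t\subseteq U\) with \(S_t=S_0\) and \(t\le M\). Suppose that*
\[
\lambda_i^{S_j}(x)\ge-\omega,\qquad\sigma_i^{S_{j+1}}(x)\ge-\omega\qquad(i\in S_j,\ 0\le j<t).
\]
*Then \(\|d^{S_j}(x)-d^{S_{j'}}(x)\|\le C\omega\) for all \(j,j'\).*

**PROOF.** Omit the argument \(x\). Put \(q(d)=g_0^Td+\frac12d^THd\) and \(\Delta_j=d^{S_{j+1}}-d^{S_j}\). For \(i\in S_j\) we have \(\sigma_i^{S_{j+1}}=-g_i^T\Delta_j\), and this is zero if also \(i\in S_{j+1}\). By (4.1),
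\[
q(d^{S_{j+1}})-q(d^{S_j})=\tfrac12\Delta_j^TH\Delta_j+\sum_{i\in S_j\setminus S_{j+1}}\lambda_i^{S_j}\sigma_i^{S_{j+1}}.\tag{4.3}
\]
Both factors in each product have modulus at most \(C\|\Delta_j\|\). For the slack this is clear. For the multiplier it follows from \(g_U(\lambda^{S_j}-\lambda^{S_{j+1}})=H\Delta_j\) and \(\lambda_i^{S_{j+1}}=0\). Both factors are also at least \(-\omega\), so their product is at least \(-C\omega\|\Delta_j\|\).

The left sides of (4.3) sum to zero. Therefore
\[
\Big(\sum_j\|\Delta_j\|\Big)^2\le M\sum_j\|\Delta_j\|^2\le C\omega\sum_j\|\Delta_j\|,
\]
and \(\sum_j\|\Delta_j\|\le C\omega\). ∎

Let Φ consist of the functions \(\lambda_i^J\) (\(i\in J\)) and \(\sigma_i^J\) (\(i\in U\setminus J\)), for all \(J\subseteq U\). Then \(|\Phi|\le m2^m\), and the remaining multipliers and slacks vanish identically.

A *circuit* is an index interval \([k,l]\) with \(0\le k<l\le M\) and \(J_k=J_l\). A function \(\phi\in\Phi\) *changes sign* on it if \(\phi(x^j)\ge0>\phi(x^{j'})\) for some \(j,j'\in[k,l]\). Put
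\[
\omega[k,l]=\max\{|\phi(x^j)|:\ j\in[k,l],\ \phi\in\Phi\text{ changes sign on }[k,l]\},
\]
with value zero if no function changes sign. Lipschitz continuity gives
\[
\omega[k,l]\le C\ell.\tag{4.4}
\]

**LEMMA 4.2.** *Let \([k,l]\) be a circuit and \(\omega=\omega[k,l]\). Then*

*(i) \(\|d^j-d^k\|\le C\ell\) for all \(j\in[k,l]\);*

*(ii) \(\varepsilon\le C(T\omega+\ell^2)\), and \(\varepsilon\le CT\omega\) if the constraints are affine.*

**PROOF.** A multiplier or slack which is nonnegative at one iterate of the circuit is at least \(-\omega\) at all of them. By (4.2) and the inclusions \(J_j\subseteq I_{j+1}\), Lemma 4.1 applies to \(J_k,\dots,J_l\) at each of these iterates. Hence
\[
\|d^j-d^{J_{j'}}(x^j)\|\le C\omega\qquad(j,j'\in[k,l]).\tag{4.5}
\]
Taking \(j'=k\), and using (4.4) and the Lipschitz continuity of \(d^{J_k}\), we obtain (i).

Iteration \(k\) is short, so there is an \(i\) with \(f_i(x^k)<-\varepsilon\) and \(f_i(x^{k+1})=0\). Since \(i\in I_{k+1}\), we have \(\sigma_i^{J_{k+1}}(x^{k+1})\ge0\), and so \(\sigma_i^{J_{k+1}}(x^k)\ge-\omega\). Now (4.5), with \(j=k\) and \(j'=k+1\), gives
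\[
g_i(x^k)^Td^k\le-f_i(x^k)+C\omega .
\]
By (2.3) and \(\tau_k\le\frac12\),
\[
0=f_i(x^{k+1})\le f_i(x^k)+\tau_kg_i(x^k)^Td^k+C\ell^2\le-\tfrac12\varepsilon+CT\omega+C\ell^2 .
\]
For affine constraints the term \(C\ell^2\) is absent. ∎

**THEOREM 4.1.** *Under Assumptions A1–A3,*
\[
K_B(\varepsilon,\eta)\le C\eta^{-2}\big(1+(\eta/\varepsilon)^{1/2}\big).
\]

**PROOF.** Since \(M\ge2^m\), every block contains a circuit. Lemma 4.2(ii), (4.4) and \(\ell\le CT\) give \(\varepsilon\le CT\ell\). Apply Lemma 3.1 with \(s=2\). ∎

## 5. CUBE-ROOT COMPLEXITY

For linear constraints the bound can be lowered further, because a smooth function which changes sign repeatedly along an almost straight path must be very small there.

**ASSUMPTION A4.** The functions \(f_1,\dots,f_m\) are affine. For some \(\nu\in(0,1]\), both \(g_0\) and \(H\) have locally ν-Hölder continuous derivatives on a neighborhood of \(X\).

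With affine constraints, this holds with \(\nu=1\) for \(H=E\) and \(f_0\in C^3\). It also holds for \(H=\nabla^2f_0\) and \(f_0\in C^4\). Both Hessian formulas of [1, Section 5] reduce to \(\nabla^2f_0\) in this case.

**THEOREM 5.1.** *Under Assumptions A1–A4,*
\[
K_B(\varepsilon,\eta)\le C\eta^{-2}\big(1+(\eta/\varepsilon)^{1/(2+\nu)}\big).
\]

**PROOF.** Consider a block as in Section 4. By the choice of \(M\), some set occurs at least \(2m2^m+2\) times among \(J_0,\dots,J_M\). Its successive occurrences determine at least \(2|\Phi|+1\) consecutive circuits. Their union \([k',l']\) is also a circuit. The rest of the proof has two steps.

(A) *On \([k',l']\), every \(\phi\in\Phi\) is almost affine in the accumulated step size.* Put \(t_j=\tau_{k'}+\dots+\tau_{j-1}\). The steps are straight, so Lemma 4.2(i) gives
\[
x^j=x^{k'}+t_jd^{k'}+O(T\ell).
\]
The set Ω is convex. By (4.1) and Assumption A4, \(\nabla\phi\) is bounded and ν-Hölder continuous on Ω, with uniform constants. Hence the affine function \(\hat\phi(t)=\phi(x^{k'})+t\nabla\phi(x^{k'})^Td^{k'}\) satisfies
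\[
|\phi(x^j)-\hat\phi(t_j)|\le C(T\ell+\ell^{1+\nu})\le CT^\nu\ell=:\rho\qquad(j\in[k',l']).\tag{5.1}
\]

(B) *One of the consecutive circuits has \(\omega\le2\rho\).* For each φ, mark the first and the last of these circuits on which it changes sign, if there are any. At most \(2|\Phi|\) circuits are marked, so some circuit \([k,l]\) is unmarked.

Suppose φ changes sign on \([k,l]\). Then it also changes sign on an earlier and on a later circuit. On the earlier one, \(\hat\phi\) takes a value at least \(-\rho\) and a value at most ρ, by (5.1). So \(|\hat\phi(t)|\le\rho\) for some \(t\le t_k\). In the same way, \(|\hat\phi(t)|\le\rho\) for some \(t\ge t_l\). As \(\hat\phi\) is affine, \(|\hat\phi|\le\rho\) on \([t_k,t_l]\). Thus \(\omega[k,l]\le2\rho\) by (5.1).

Lemma 4.2(ii) now gives \(\varepsilon\le CT^{1+\nu}\ell\). Apply Lemma 3.1 with \(s=2+\nu\). ∎

## 6. WORST-CASE EXAMPLES

In this section we show that none of the exponents can be lowered. All problems below satisfy Assumption A1. Except in Problem 3, \(X\) is a box and \(X_0=X\). Unless stated otherwise, \(H_k=E\).

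**PROBLEM 1.**
\[
\min\ u_1+u_2-\zeta z\quad\text{s.t.}\quad-\Gamma u_i\le0,\quad u_i\le1\quad(i=1,2),\quad-1\le z\le1 .
\]
Here \(\rho_0=\sqrt{1+\zeta^2}\) and \(\Gamma=\rho_0^3-2\rho_0\). Since \(\kappa<3\), we can fix \(\zeta>1\) so large that \(\rho_0^\kappa/\Gamma<\min\{\beta,\beta^{-1}-1\}\).

**PROBLEM 2.** Minimize \(-z\) over \((u_1,u_2,z)\in[0,1]^2\times[-1,1]\), with
\[
H_k^{-1}=\operatorname{diag}(1,1,0)+v_kv_k^T,\qquad v_k=((-1)^k,(-1)^{k+1},1)^T.
\]

**PROBLEM 3.** With \(\bar f=3\),
\[
\min\ u_1^2+u_2^2+\tfrac32y^2+\tfrac12z^2\quad\text{s.t.}\quad f_i=z^2+y-u_i\le0,\quad i=1,2 .
\]

**PROBLEM 4.** Let \(s=2+\nu\), \(0<\nu\le1\), and \(w_j=2^{-j}\). Over \((u_1,u_2,y,z)\in[0,1]^2\times[-1,1]^2\), minimize
\[
f_0=-z+\sum_{j\ge1}w_j^s\,\psi_1\!\Big(\frac{u_2-u_1}{w_j}\Big)\psi_2\!\Big(\frac y{w_j}\Big)\cos\frac{\pi z}{w_j}.
\]
Here \(\psi_1,\psi_2\) are smooth with compact support, \(\psi_1(v)=v\) near \([-1,1]\), \(\psi_2=1\) near 1, and \(\psi_2\) is supported in \((\frac34,\frac32)\). The terms have disjoint supports. The \(j\)th term has second derivatives \(O(w_j^\nu)\) and third derivatives \(O(w_j^{\nu-1})\). Hence \(f_0\in C^{2,\nu}\).

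For the last two problems, let \(u\in\mathbb R^2\), \(y\in\mathbb R^3\), \(\bar y=(1,1,1)^T\), \(\Lambda=\operatorname{diag}(1,2,3)\), and
\[
P(y)=y_2-y_1^2,\qquad Q(y)=P(y)+y_3-y_1y_2 .
\]

**PROBLEM 5.** Minimize
\[
f_0=\tfrac12y^T\Lambda y+(u_2-u_1)Q(y)+R\|u\|^2 .
\]

**PROBLEM 6.** With \(H=\nabla^2f_0\), minimize
\[
f_0=\tfrac17y_1^7+\tfrac14y_2^4+\tfrac13y_3^3+(u_2-u_1)\big(2Q(y)-\tfrac12P(y)\big)+R\|u\|^2 .
\]

In both, \(R\) is fixed so large that \(\nabla^2f_0(0,\bar y)\succ0\). The feasible set is \([0,\bar u]^2\times[1-\bar u,1+\bar u]^3\), with \(\bar u>0\) so small that \(\nabla^2f_0\succ0\) on it.

**THEOREM 6.1.** *For \(0<\eta\le\frac14\) and all sufficiently small ε,*

*(i) \(K_A\ge c\varepsilon^{-1}\) for Problem 1;*

*(ii) \(K_B\ge c\varepsilon^{-1}\) for Problem 2;*

*(iii) \(K_B\ge c\varepsilon^{-1/2}\) for Problem 3;*

*(iv) \(K_B\ge c\varepsilon^{-1/(2+\nu)}\) for Problem 4;*

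*(v) \(K_B\ge c\varepsilon^{-1/3}\) for Problems 5 and 6.*

**PROOF.** Along all the runs constructed below \(\|d^k\|\ge\frac12\), so the stopping test is not met.

(i) Let τ be the power of β with \(\Gamma\beta\tau\le\varepsilon<\Gamma\tau\). By the implicit function theorem, the equation
\[
v=\frac{\rho^3}{2\rho+\Gamma}-1+\frac{\tau\rho^\kappa}\Gamma,\qquad\rho=\sqrt{\rho_0^2+v^2},\tag{6.1}
\]
has a solution \(v=\tau\rho_0^\kappa/\Gamma+O(\tau^2)\). For small ε it satisfies \(0<v<\beta\tau\) and \(v+\tau<\tau/\beta\).

At \(x^k=(v,v+\tau,z)\) with \(0\le z\le\frac12\), only \(-\Gamma u_1\le0\) is ε-active. With \(e_1=(1,0,0)^T\), we find
\[
d^k=(-v,-1,\zeta)^T,\qquad\bar d^k=d^k+\frac{\rho^3}{2\rho+\Gamma}e_1,\qquad\tilde d^k=\frac{\rho^\kappa}\Gamma e_1 .
\]
Every trial step of size at least \(\tau/\beta\) makes \(u_2\) negative. By (6.1), the step τ gives the feasible point \((v+\tau,v,z+\zeta\tau)\). It passes the descent test for small τ, because \(g_0^T\bar d^k\le-\frac12\rho^2\). By symmetry the pattern repeats, so a run started at \(z=0\) takes at least \(1/(2\zeta\tau)\ge c/\varepsilon\) steps.

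In the remaining parts put \(F=-H_k^{-1}g_0(x^k)\). We use two facts. If \(F\) is feasible for (2.4), then \(d^k=F\). If \(\bar\tau_k\le\tau_*\), then \(\tau_k=\bar\tau_k\); this applies below because the values \(\bar\tau_k\) tend to zero with ε.

(ii) Here \(F=v_k\). From \((0,2\varepsilon,0)\), each step has size \(2\varepsilon\), exchanges \(u_1\) and \(u_2\), and adds \(2\varepsilon\) to \(z\), as long as \(z\le\frac12\).

(iii) Here \(F=-(2u_1,2u_2,3y,z)^T\) and \(g_i^TF=-2f_i-y\). Suppose that at \(x^k\)
\[
f_1=0,\qquad f_2=-Sy^2<-\varepsilon,\qquad1\le S\le30,\qquad\tfrac12\le z\le1,
\]
with \(y>0\) small. Then \(I_k=\{1\}\) and \(d^k=F\). The arc is \(x^k+\tau F-vg_1(x^k)\), and (2.3) gives
\[
v=h\tau^2+O(\tau^3),\qquad h=\frac{z^2}{4z^2+2}\in\Big[\frac1{12},\frac16\Big].
\]
On the arc \(f_1=-\tau y\). Since \(f_2-f_1=u_1-u_2\), we also have \(-f_2=\tau y+(1-2\tau)Sy^2-v\). With \(\tau=\theta y\) and \(0\le\theta\le29\), this becomes
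\[
-f_2/y^2=S+\theta-h\theta^2+O(y).
\]
The right side is positive on \([0,2]\) and negative at 29, so its first zero θ lies in \((2,29)\).

At the next iterate, marked by \(+\), the constraints have exchanged roles, and
\[
y^+=y+O(y^2),\qquad0<z-z^+\le Cy,\qquad S^+=\theta+O(y)\in[1,30].
\]
Start with \(z=1\), \(S=1\) and \(y=y_0=3\sqrt\varepsilon\). This point lies in \(X_0\). For \(c/y_0\) steps we have \(y\in[y_0/2,2y_0]\) and \(z\ge\frac12\), and hence \(Sy^2>\varepsilon\). So the pattern lasts at least that long.

(iv) Let \(w\) be the smallest \(w_j\) with \(w_j^s>\varepsilon\), so that \(w\le2\varepsilon^{1/s}\). Start at \((0,w^s,w,0)\). When \(y=w\), \(z=kw\) and \(|u_2-u_1|\le w\),
\[
F=\big((-1)^kw^{s-1},(-1)^{k+1}w^{s-1},0,1\big)^T.
\]
So each step has size \(w\), exchanges \(u_1\) and \(u_2\), and adds \(w\) to \(z\). There are at least \(1/(2w)\) steps.

(v) In (iv) the oscillation was built into the objective. Here it is produced by the step sizes themselves. We proceed in three steps.

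(A) *The direction.* In both problems, near \((0,\bar y)\),
\[
F_{u_1}=\mu Q+O(\|u\|),\qquad F_{u_2}=-\mu Q+O(\|u\|),\qquad F_y=-\chi\Lambda y+O(|Q|+\|u\|),\tag{6.2}
\]
with a constant \(\chi>0\) and a smooth function \(\mu(y)>0\). For Problem 5 this holds with \(\chi=\mu=1\).

For Problem 6 put \(G=2Q-\frac12P\) and \(W=\operatorname{diag}(6y_1^5,3y_2^2,2y_3)\). At \(u=0\) the Newton equations give
\[
F_{u_2}=-F_{u_1},\qquad F_y=-\tfrac16\Lambda y+2F_{u_1}W^{-1}\nabla G,\qquad2RF_{u_1}=G+\nabla G^TF_y .
\]
Direct expansion shows that
\[
\begin{aligned}
P(y-t\Lambda y)&=P-2tP-t^2y_1^2,\\
Q(y-t\Lambda y)&=Q+t(P-3Q)-t^2(y_1^2+2y_1y_2).
\end{aligned}\tag{6.3}
\]
Hence \(G-\frac16\nabla G^T\Lambda y=Q\). So (6.2) holds with \(\chi=\frac16\) and \(\mu=(2R-2\nabla G^TW^{-1}\nabla G)^{-1}\), which is positive because \(\nabla^2f_0\succ0\).

(B) *Rescaling.* Let \(w>0\) be small and \(\bar\mu=\mu(\bar y)\). Define \(\xi,q,V\) by
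\[
Q=3w^2\xi,\qquad P=3wq,\qquad u_1+u_2=3w^3V\bar\mu/\chi .
\]
Let \(|\xi|,q,V\) range over compact subsets of \((0,\infty)\), with \(y\) near \(\bar y\). Suppose that \(u_1+u_2>\varepsilon\), and that
\[
\text{either}\quad u_1=0,\ \xi>0,\qquad\text{or}\quad u_2=0,\ \xi<0.\tag{6.4}
\]
By (6.2), \(F\) increases the zero component of \(u\) and decreases the other, both at the rate \(\mu|Q|+O(w^3)\). So \(d^k=F\), and the step ends when the other component vanishes. Writing \(\chi\tau_k=w\theta\), we get \(y^+=y-w\theta\Lambda y+O(w^3)\). With (6.3), this gives
\[
\theta=\frac{\bar\mu V}{\mu|\xi|}+O(w),\qquad
\xi^+=\xi+\theta q-\tfrac13\theta^2(y_1^2+2y_1y_2)+O(w),\tag{6.5}
\]
\[
(q^+,V^+,y^+)=(q,V,y)+O(w).\tag{6.6}
\]

(C) *An attracting cycle.* At \(w=0\) and \(y=\bar y\), (6.5) is the map
\[
\Psi(\xi)=\xi+\theta(q-\theta),\qquad\theta=V/|\xi| .
\]
For \(\rho>1\), choose the parameters
\[
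q_*=\frac{\rho^2+1}{\rho+1},\qquad V_*=\frac{\rho^2(\rho-1)}{(\rho+1)^2},
\]
and put \(\xi_0=V_*/\rho>0\) and \(\xi_1=-V_*<0\). The corresponding values of θ are ρ and 1, and
\[
\rho(\rho-q_*)=q_*-1=\frac{\rho(\rho-1)}{\rho+1}=\xi_0-\xi_1 .
\]
Thus Ψ exchanges \(\xi_0\) and \(\xi_1\). Moreover,
\[
\Psi'(\xi_1)=(V_*+q_*-2)/V_* .
\]
The sum \(V_*+q_*\) equals 1 at \(\rho=1\) and \(19/9\) at \(\rho=2\). We can therefore fix \(\rho\in(1,2)\) with \(\Psi'(\xi_1)=0\).

Let \(Z_0\) and \(Z_1\) be the closed intervals centered at \(\xi_0\) and \(\xi_1\), with radii \(h^{3/2}\) and \(h\). Their images lie within \(O(h^{3/2})\) of \(\xi_1\) and within \(O(h^2)\) of \(\xi_0\), respectively. Fix \(h\) so small that neither interval contains zero and Ψ maps each into the interior of the other.

By (6.5) and compactness, there is a fixed neighborhood \(\mathcal N\) of \((q_*,V_*,\bar y)\) with the following property: for all small \(w\), if \((q,V,y)\in\mathcal N\) and \(\xi\in Z_i\), then \(\xi^+\in Z_{1-i}\). In particular, (6.4) is preserved. Shrink \(\mathcal N\) so that \(V\ge V_*/2\) and \(\|y-\bar y\|\le\bar u/2\) on it.

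Finally, define \(w\) by \(w^3V_*\bar\mu/\chi=\varepsilon\), and start at
\[
u=(0,3\varepsilon),\qquad y=(1,\ 1+3wq_*,\ 1+3w^2\xi_0).
\]
Here \((\xi,q,V)=(\xi_0,q_*,V_*)\). While \((q,V,y)\in\mathcal N\), we have \(u_1+u_2\ge\frac32\varepsilon\), so the pattern continues. By (6.6), leaving \(\mathcal N\) takes at least \(c/w\ge c\varepsilon^{-1/3}\) steps. ∎

## 7. CONCLUDING REMARKS

We have determined the worst-case cost of a small active-set tolerance for two feasible SQP algorithms. Under the stated assumptions, the classical order \(\varepsilon^{-1}\) is exact for Algorithm A. For Algorithm B with a Lipschitz matrix rule it improves to \(\varepsilon^{-1/2}\), and with linear constraints and smooth data to \(\varepsilon^{-1/3}\).

The improvement rests on Proposition 3.1(ii): a constraint with a positive multiplier stays in the working set. The inward shifts of Algorithm A destroy this property, as Problem 1 shows. In Problems 3–6, the slow runs follow a curve along which two constraints of the QP are active with zero multipliers. So the remaining cost in these examples comes from a failure of strict complementarity in the subproblems, away from any solution.

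Our constants may be exponential in \(m\), and we do not claim that the dependence on η is sharp. It remains open whether the same exponents can be attained from a starting point independent of ε, and which exponent holds for Algorithm B with BFGS matrices.
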